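\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\NP}{\texttt{NP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\psucc}{\mathbb{P}_{\mathrm{succ}}}
\newcommand{\hsep}{h_{\mathrm{SEP}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\etr}{\eta_{\mathrm{tr}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Additive and Almost Polynomial Hardness of the\\ Trace Norm Contraction Coefficient}
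\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that it is \NP-hard to tell whether the trace norm contraction coefficient of a unital quantum-classical channel is at least $1-\eps$ or at most $1/2+\eps$. The same construction shows that the optimal success probability for sending one bit is \NP-hard to approximate within a factor $2/3+\eps$. For such channels in dimension $n$, the coefficient is also \NP-hard to approximate within a factor $(\log n)^{-C}$ for every $C$, and hard within $2^{-(\log n)^{1-\eps}}$ unless \NP{} has quasi-polynomial time algorithms. For unital channels with quantum output, it is \NP-hard to distinguish channels that can transmit a qubit perfectly from channels with coefficient at most $1-c$, where $c>0$ is a universal constant. Finally, for general channels and under the Exponential Time Hypothesis, no polynomial-time algorithm distinguishes coefficient $1$ from coefficient at most $\eps$.
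\end{abstract}

\section{Introduction}

How well can one bit be protected against a known source of noise? For a classical channel it suffices to compare all pairs of input letters, and hardness appears only when the number of messages grows~\cite{BF}. For an explicitly given quantum channel $\Phi$, Delsol, Fawzi, Kochanowski and Ramachandran~\cite{DFKR} showed that a single bit already leads to an \NP-hard problem. They proved that the trace norm contraction coefficient, which is the optimal bias for this task, is \NP-hard to approximate within $1/\sqrt2+\eps$ for unital channels and within $\sqrt{2/\pi}+\eps$ for unital quantum-classical channels. They also proved that it is \NP-hard to distinguish the value $1$ from $1-1/\poly(n)$, and noted that this second result does not cover unital channels. To our knowledge, these are the strongest \NP-hardness results in the literature. On the algorithmic side, there are converging semidefinite hierarchies~\cite{DFKR,TT}, whose proven rates depend on the dimension.

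Neither hardness result comes with a constant \emph{additive} gap: the first reduction rescales its instance to obtain a completely positive map, and the second has an inverse polynomial gap. They therefore leave room for a polynomial-time approximation scheme for the success probability, which always lies in $[1/2,1]$. In this paper we rule out such a scheme and strengthen both results.

\subsection{Main Results}

\begin{definition}
The \emph{trace norm contraction coefficient} of a channel $\Phi$ is
\[
\etr(\Phi)=\max_{\rho\neq\sigma}\frac{\|\Phi(\rho)-\Phi(\sigma)\|_1}{\|\rho-\sigma\|_1},
\]
where $\rho$ and $\sigma$ range over the input states.
\end{definition}

The optimal probability of transmitting a uniform bit is $\psucc(\Phi,2)=(1+\etr(\Phi))/2$, see~\cite{DFKR}. As there, approximating $f$ within a factor $q\le1$ means returning a number in $[qf,f]$. Our first result gives a curve of hard gaps.

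\begin{theorem}[Additive hardness]\label{thm:additive}
Fix $s\in(0,1/2]$ and $\eps>0$. Given a unital quantum-classical channel $\Phi$, it is \NP-hard to distinguish between
\[
\etr(\Phi)\ge 2\sqrt{s(1-s)}-\eps\qquad\text{and}\qquad \etr(\Phi)\le s+\eps,
\]
whenever the first threshold exceeds the second. In particular, it is \NP-hard to distinguish $\etr(\Phi)\ge1-\eps$ from $\etr(\Phi)\le1/2+\eps$.
\end{theorem}

The choice $s=(5-\sqrt5)/10$ gives $2\sqrt{s(1-s)}-s=(\sqrt5-1)/2$, and the choice $s=1/5$ gives success probabilities close to $9/10$ and $3/5$. We obtain the following.

\begin{corollary}
For every $\eps>0$ and for unital quantum-classical channels, it is \NP-hard to approximate $\etr(\Phi)$ with additive error $(\sqrt5-1)/4-\eps\approx0.309-\eps$, and to approximate $\psucc(\Phi,2)$ within a factor $2/3+\eps$.
\end{corollary}

For comparison, the constant answer $1/2$ achieves additive error $1/2$ for the first problem and factor $1/2$ for the second. Letting $s\to0$ in Theorem~\ref{thm:additive} excludes every constant factor for $\etr$. A second reduction goes beyond constants.

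\begin{theorem}[Multiplicative hardness]\label{thm:mult}
Let the input be a unital quantum-classical channel $\Phi$ on $\C^n$.
\begin{enumerate}
\item For every $C>0$, it is \NP-hard to approximate $\etr(\Phi)$ within a factor $(\log n)^{-C}$.
\item For every $\eps\in(0,1)$, no polynomial-time algorithm approximates $\etr(\Phi)$ within a factor $2^{-(\log n)^{1-\eps}}$, unless every problem in \NP{} can be solved in quasi-polynomial time.
\end{enumerate}
\end{theorem}

We then turn to the complete case. We say that $\Phi$ \emph{transmits a qubit perfectly} if $\mathcal D\circ\Phi\circ\mathcal E$ is the identity on a qubit for some channels $\mathcal E,\mathcal D$. This implies $\etr(\Phi)=1$.

\begin{theorem}[Constant gap in the complete case]\label{thm:complete}
There is a constant $c>0$ such that, given a unital channel $\Phi$, it is \NP-hard to distinguish the case where $\Phi$ transmits a qubit perfectly from the case $\etr(\Phi)\le1-c$.
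\end{theorem}

In particular, deciding whether $\etr(\Phi)=1$ is \NP-hard for unital channels. Our constant $c$ is small, and we do not know whether \NP-hardness persists when $c$ is close to $1$. We do obtain the largest constant gap under the Exponential Time Hypothesis (ETH), which asserts that 3SAT on $m$ variables needs time $2^{\Omega(m)}$.

\begin{theorem}[Maximal gap under ETH]\label{thm:eth}
Assume ETH and fix $\eps\in(0,1)$. No polynomial-time algorithm distinguishes, for general channels, between $\etr(\Phi)=1$ and $\etr(\Phi)\le\eps$. Hence the factor $1/2$ for $\psucc(\Phi,2)$ cannot be improved to a larger constant.
\end{theorem}

The obstacle to an additive gap is that a sender can ignore the constraints of the instance and signal through the \emph{position} of a concentrated input. Sparse solutions cause a similar difficulty for subspace distortion; see the discussion by Bhattiprolu~\cite{Bha}, who handles them by a different method. In Section~\ref{sec:additive}, we let a branch of weight $s$ that reads positions interfere with a branch that reads nothing. Positions then carry a signal of at most $s$, while the interference can carry $2\sqrt{s(1-s)}$. In Section~\ref{sec:complete}, we instead force the two inputs to be spin flips of each other, so that they occupy the same positions.

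Several ingredients come from earlier work. Reading an $\ell_2\to\ell_1$ norm from a contraction coefficient is the idea of~\cite{DFKR}, which builds on~\cite{BRS}. Superpositions of different numbers of copies of a state appear in coherent state exchange~\cite{LTW}. Section~\ref{sec:mult} uses the multiplicativity argument of Dinur and Steurer~\cite{DS} and the fortification of Moshkovitz~\cite{Mos}. The quaternion algebra of Section~\ref{sec:complete} is the one behind the Alamouti code~\cite{Ala}. Theorem~\ref{thm:eth} is a reduction from a theorem of Harrow and Montanaro~\cite{HM}, who derived conditional hardness of the minimum output entropy from it.

\section{Notation and basic statements}

Inner products are antilinear in the first argument. For vectors, $\|\cdot\|$ is the Euclidean norm, and for operators $\|\cdot\|_p$ is the Schatten $p$-norm. Expectations over finite sets are uniform. A channel is \emph{unital} if its input and output spaces coincide and $\Phi(I)=I$. It is \emph{quantum-classical} if $\Phi(\rho)=\sum_i\tr(M_i\rho)\proj i$ for a POVM $\{M_i\}$.

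The channels in Theorems~\ref{thm:additive}, \ref{thm:mult} and~\ref{thm:complete} are given by Choi matrices with entries in $\Q+i\Q$. Exact Gaussian elimination converts these to the Kraus representation of~\cite{DFKR} in polynomial time, as in the proof of Theorem~1 there.

\begin{lemma}[Ruskai~\cite{Rus}]\label{lem:ruskai}
We have $\etr(\Phi)=\frac12\max_{\rho,\sigma}\|\Phi(\rho)-\Phi(\sigma)\|_1$, and the maximum is attained at two orthogonal pure states.
\end{lemma}

Thus $\etr$ is unchanged if we add an input register that the channel discards. The next lemma allows us to postpone the question of unitality.

\begin{lemma}[Making a measurement unital]\label{lem:unital}
Let $\Phi$ be a quantum-classical channel on $\C^d$ with rational POVM $\{M_i\}$, such that $p_i:=\tr(M_i)/d\ge p>0$ for all $i$. For any multiple $n$ of $d$, we can construct, in time polynomial in $n$ and in the size of $\Phi$, a unital quantum-classical channel $\Phi'$ on $\C^n$ with
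\[
\Bigl(1-\frac2{np}\Bigr)\etr(\Phi)\le\etr(\Phi')\le\etr(\Phi).
\]
\end{lemma}

\begin{proof}
Partition $[0,1)$ into intervals $J_i$ of lengths $p_i$, and also into $n$ cells $C_j$ of length $1/n$. Let $W(j|i)=|J_i\cap C_j|/p_i$. The channel $\Phi'$ discards a register of dimension $n/d$, applies $\Phi$, and then applies the stochastic matrix $W$. It maps $I/n$ to $I/n$, and the upper bound is data processing. The cells contained in $J_i$ receive mass only from $i$, and they cover all of $J_i$ except for length at most $2/n$. Keeping only such cells gives $\|Wx\|_{\ell_1}\ge(1-2/(np))\|x\|_{\ell_1}$ for every real vector $x$.
\end{proof}

Theorems~\ref{thm:additive} and~\ref{thm:complete} start from the following routine consequence of the PCP theorem.

\begin{lemma}[Sign vectors in a subspace]\label{lem:base}
There is a constant $\kappa<1$ such that, given a real rational orthogonal projector $\Pi$ on $\C^N$, it is \NP-hard to distinguish between:
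\begin{description}
\item[yes:] $\Pi y=y$ for some $y\in\{\pm1\}^N$;
\item[no:] $\|\Pi z\|\le\kappa\sqrt N$ for all $z\in\C^N$ with $|z_1|=\dots=|z_N|=1$.
\end{description}
\end{lemma}

\begin{proof}
By the PCP theorem~\cite{AS,ALMSS}, for some $\gamma>0$ it is \NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a fraction at least $3\gamma$ of the clauses. Encode true as $1$ and false as $-1$, and add a global variable $y_0$. Following Schaefer~\cite{Sch}, replace a clause with literals $a,b,c$ by three equations in four fresh variables:
\[
-a+p_1+p_2+y_0=0,\qquad b+p_2+p_3+y_0=0,\qquad -c+p_3+p_4+y_0=0.
\]
When $y_0=1$, these have a solution in signs exactly when the clause is satisfied. Flipping all signs preserves the equations. We thus get $M$ equations with four terms each, which either have a solution in signs, or are such that every assignment of signs violates at least $\gamma M$ of them.

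Let $N=4M$. Every complex solution of the system gives a vector in $\C^N$ that lists the values of all terms. Let $\Pi$ project onto the space of these vectors. A satisfiable formula gives a yes instance.

For the other case, put $t=\gamma/48$, $\delta=\gamma t^6/16$ and $\kappa=\sqrt{1-\delta}$. Suppose that $z$ has entries of modulus one and that $w=\Pi z$ satisfies $\|w\|>\kappa\sqrt N$. Then $\|w-z\|^2<\delta N$. Call an equation \emph{good} if $|w_j-z_j|\le t^3$ for its four terms. At most $\delta N/t^6=\gamma M/4$ equations are not good.

Number the terms of a good equation from $1$ to $4$. As $\sum_{j=1}^4w_j=0$, the sum $S=\sum_{j=1}^4z_j$ has $|S|\le4t^3$. Since $|z_j|=1$,
\[
(z_1+z_2)(z_1+z_3)(z_1+z_4)=z_1^2S+z_1z_2z_3z_4\bar S.
\]
After renumbering, we therefore have $|z_1+z_2|\le2t$, and so $|w_1+w_2|=|w_3+w_4|\le3t$. Also $|w_j|\ge1/2$.

Choose a uniform angle $\theta$ and round each variable $\xi$ of the solution behind $w$ to the sign of $\re(e^{i\theta}\xi)$. Terms $1$ and $2$ get the same sign only if $|\re(e^{i\theta}w_1)|\le3t$, which has probability at most $6t$. The same holds for terms $3$ and $4$. A good equation is thus violated with probability at most $12t=\gamma/4$. Some assignment then violates at most $\gamma M/2$ equations, a contradiction.
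\end{proof}

\section{\NP-hardness with a constant additive gap}\label{sec:additive}

In this section we prove Theorem~\ref{thm:additive}. We first amplify the constant $\kappa$ by working in symmetric tensor powers of the image of $\Pi$. We then turn the amplified quantity into the interference term of a measurement.

For $x\in\cH^{\otimes k}$, let $\|x\|_{\inj}$ be the maximum of $|\langle x,w_1\otimes\dots\otimes w_k\rangle|$ over unit vectors $w_i$. We use the following form of the quantum de Finetti theorem.

\begin{theorem}[Christandl, K\"onig, Mitchison and Renner~\cite{CKMR}]\label{thm:ckmr}
Let $\gamma$ be the marginal on $k$ registers of a permutation-invariant state on $(\C^d)^{\otimes m}$. There is a probability measure $\nu$ on states of $\C^d$ with $\|\gamma-\int\sigma^{\otimes k}\,d\nu(\sigma)\|_1\le4d^2k/m$.
\end{theorem}

To keep the reduction polynomial, $m$ must not depend on the dimension. This is possible when the marginal is tested against a single vector. We claim no novelty for dimension-free statements of this kind (see~\cite{JWX} for related results), and prove the version that we need.

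\begin{lemma}\label{lem:definetti}
For all $k\ge1$ and $\eps>0$ there is $m\ge k$ with the following property. Let $\cH$ have any finite dimension, and let $\gamma$ be the marginal on $k$ registers of a permutation-invariant state on at least $m$ copies of $\cH$. Then every $x\in\cH^{\otimes k}$ with $\|x\|\le1$ satisfies
\[
\langle x,\gamma x\rangle^{1/2}\le\|x\|_{\inj}+\eps.
\]
\end{lemma}

\begin{proof}
By tracing out, we may assume that the state, called $\omega$, has exactly $m$ registers. Fix $\theta>0$. Let $\rho_i$ be the marginal of $xx^*$ on register $i$, and let $Q$ project onto the eigenspaces of $\sum_i\rho_i$ with eigenvalue above $\theta$. The rank of $Q$ is at most $k/\theta$, and $Q^\perp\rho_iQ^\perp\preceq\theta I$, where $Q^\perp=I-Q$. Write $x=x_0+x_1+\dots+x_k$, with
\[
x_0=Q^{\otimes k}x,\qquad x_i=(Q^{\otimes(i-1)}\otimes Q^\perp\otimes I^{\otimes(k-i)})x\quad(i\ge1).
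\]

Let $i\ge1$. The marginal $\tau$ of $x_ix_i^*$ on register $i$ satisfies $\tau\preceq Q^\perp\rho_iQ^\perp\preceq\theta I$. For each of the $r=m-k+1$ indices $l\in\{i,k+1,\dots,m\}$, define $W_l:\cH^{\otimes(m-k)}\to\cH^{\otimes m}$ by inserting $x_i$ in the first $k$ registers, with register $l$ taking the place of register $i$. By symmetry, $\tr(\omega W_lW_l^*)=\langle x_i,\gamma x_i\rangle$. We have $\|W_l^*W_l\|_\infty\le1$. For $l\ne l'$, a Schmidt decomposition of $x_i$ shows that $W_l^*W_{l'}$ equals $\tau\otimes I$ up to a relabelling of registers, so its norm is at most $\theta$. Hence
\[
r\langle x_i,\gamma x_i\rangle\le\Bigl\|\sum_lW_lW_l^*\Bigr\|_\infty=\bigl\|[W_l^*W_{l'}]_{l,l'}\bigr\|_\infty\le1+r\theta.
\]

For $x_0$, apply the channel $\rho\mapsto Q\rho Q+\tr(Q^\perp\rho)\proj\bot$ to every register, where $\ket\bot$ is a new basis vector. This preserves permutation invariance and the value $\langle x_0,\gamma x_0\rangle$, and reduces the local dimension to $d\le k/\theta+1$. Diagonalising $\sigma$ gives $\langle x_0,\sigma^{\otimes k}x_0\rangle\le\|x_0\|_{\inj}^2\le\|x\|_{\inj}^2$. By Theorem~\ref{thm:ckmr}, $\langle x_0,\gamma x_0\rangle\le\|x\|_{\inj}^2+4d^2k/m$.

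The triangle inequality for $x\mapsto\|\gamma^{1/2}x\|$ now yields
\[
\langle x,\gamma x\rangle^{1/2}\le\|x\|_{\inj}+2(k/\theta+1)\sqrt{k/m}+k\sqrt{\theta+1/r}.
\]
Choose first $\theta$ small and then $m$ large.
\end{proof}

For $q\in[N]^k$, define $A_q=N^{k/2}\bra q\otimes I$, which maps $(\C^N)^{\otimes j}$ to $(\C^N)^{\otimes(j-k)}$ for any $j\ge k$. Note that $\E_qA_q^*A_q=I$. Let $\Pi$ be as in Lemma~\ref{lem:base}, let $V$ be its image, and let $\mathrm{Sym}^j(V)$ be the symmetric subspace of $V^{\otimes j}$.

\begin{lemma}[Amplification]\label{lem:amplify}
Let $\Pi$ be a no instance, let $m$ be given by Lemma~\ref{lem:definetti} for $k$ and $\eps$, and let $j\ge m$. For all $u\in\mathrm{Sym}^j(V)$ and $v\in(\C^N)^{\otimes(j-k)}$,
\[
\E_q|\langle v,A_qu\rangle|\le(\kappa^k+\eps)\|u\|\|v\|.
\]
\end{lemma}

\begin{proof}
Take $u,v$ of norm one. For suitable phases $\zeta_q$, the left-hand side equals $\langle x\otimes v,u\rangle$, where $x=N^{-k/2}\sum_q\zeta_q\ket q$ is a unit vector. As $u\in V^{\otimes j}$, we may replace $x$ by $x'=\Pi^{\otimes k}x$. By Cauchy--Schwarz, the result is at most $\langle x',\gamma x'\rangle^{1/2}$, where $\gamma$ is the marginal of $uu^*$ on the first $k$ registers.

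If $w$ is a unit vector and $z$ is the vector of phases of $\Pi w$, then $\|\Pi w\|_{\ell_1}=\langle\Pi z,w\rangle\le\kappa\sqrt N$. So, for unit vectors $w_i$,
\[
|\langle x',w_1\otimes\dots\otimes w_k\rangle|\le N^{-k/2}\prod_{i=1}^k\|\Pi w_i\|_{\ell_1}\le\kappa^k.
\]
Thus $\|x'\|_{\inj}\le\kappa^k$, and Lemma~\ref{lem:definetti} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
It is enough to prove the bounds with $O(\eps)$ in place of $\eps$. By continuity we may assume that $s=t^2/(1+t^2)$ for a rational $t\in(0,1]$, so that $s$ and $\sqrt{s(1-s)}$ are rational. Choose an even $k$ with $\kappa^k\le\eps$, an integer $L\ge1/\eps$, and $m$ as in Lemma~\ref{lem:definetti}. These are constants.

We first construct the channel. Its input space, of dimension $d=\poly(N)$, is
\[
\mathcal K=\bigoplus_{\ell=0}^L(\C^N)^{\otimes(m+\ell k)}.
\]
We let $A_q$ act on $\mathcal K$ by sending summand $\ell\ge1$ to summand $\ell-1$, and summand $0$ to zero. Let $P$ be the projector onto $\bigoplus_{\ell=1}^L\mathrm{Sym}^{m+\ell k}(V)$. On each of these summands, $P$ is a tensor power of $\Pi$ times the average of the register permutations. It is therefore rational and computable in polynomial time. For $q\in[N]^k$ and $b\in\{\pm1\}$, set
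\[
K_{q,b}=\sqrt{1-s}\,I+b\sqrt s\,A_q,\qquad M_{q,b}=\frac{PK_{q,b}^*K_{q,b}P+I-P}{2N^k}\succeq0.
\]
With $R_q=I-P+PA_q^*A_qP\succeq0$, we have
\begin{equation}\label{eq:povm}
2N^kM_{q,b}=(1-s)I+sR_q+b\sqrt{s(1-s)}\,P(A_q+A_q^*)P.
\end{equation}
Since $\E_qR_q=I$, the $M_{q,b}$ form a rational POVM. Let $\Phi$ be the corresponding channel. For a unit vector $u$, write $r_u(q)=\langle u,R_qu\rangle$ and $c_u(q)=\re\langle Pu,A_qPu\rangle$. Summing over $b$ with the identity $|X+Y|+|X-Y|=2\max\{|X|,|Y|\}$ for real $X,Y$, we get
\begin{equation}\label{eq:distance}
\frac12\|\Phi(uu^*)-\Phi(vv^*)\|_1=\E_q\max\Bigl\{\frac s2|r_u(q)-r_v(q)|,\ \sqrt{s(1-s)}\,|c_u(q)-c_v(q)|\Bigr\}.
\end{equation}

Suppose that $\Pi y=y$ with $y\in\{\pm1\}^N$. Let $e=y/\sqrt N$ and $y_q=y_{q_1}\cdots y_{q_k}$, so that $A_qe^{\otimes j}=y_qe^{\otimes(j-k)}$. The unit vectors
\[
u_\pm=\frac1{\sqrt L}\sum_{\ell=1}^L(\pm1)^\ell e^{\otimes(m+\ell k)}
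\]
are fixed by $P$ and satisfy $c_{u_\pm}(q)=\pm y_q(1-1/L)$. By~\eqref{eq:distance}, $\etr(\Phi)\ge2\sqrt{s(1-s)}-\eps$.

Suppose now that $\Pi$ is a no instance. Let $u$ be a unit vector, and let $u_1,\dots,u_L$ be the components of $Pu$. By Lemma~\ref{lem:amplify} and Cauchy--Schwarz,
\[
\E_q|c_u(q)|\le\sum_{\ell=2}^L\E_q|\langle u_{\ell-1},A_qu_\ell\rangle|\le2\eps\sum_{\ell=2}^L\|u_{\ell-1}\|\|u_\ell\|\le2\eps.
\]
The function $r_u$ is non-negative with mean $1$. Bounding the maximum in~\eqref{eq:distance} by a sum and using Lemma~\ref{lem:ruskai}, we find $\etr(\Phi)\le s+2\eps$.

Finally, $PA_qP$ has trace zero, so~\eqref{eq:povm} gives $\tr(M_{q,b})/d\ge1/(4N^k)$. Lemma~\ref{lem:unital} with $n=d\lceil8N^k/\eps\rceil$ makes the channel unital and changes $\etr$ by at most $\eps$.
\end{proof}

\section{Hardness beyond constant factors}\label{sec:mult}

We now prove Theorem~\ref{thm:mult}. A \emph{projection game} $G$ has vertex sets $A,B$, alphabets $\Sigma,\Sigma'$, and a multiset $E$ of edges $e=(a,b,\pi)$, with $a\in A$, $b\in B$ and $\pi:\Sigma\to\Sigma'$. A labelling of the vertices satisfies $e$ if $\pi$ maps the label of $a$ to that of $b$. The \emph{value} is the largest fraction of satisfied edges. All our games are biregular, so each endpoint of a uniform edge is uniform. We write $|G|=|E||\Sigma||\Sigma'|$.

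\begin{theorem}[Moshkovitz and Raz~\cite{MR}]\label{thm:mr}
For $\delta=\delta(m)>0$, a 3SAT formula of size $m$ can be mapped to a biregular projection game with $\poly(m/\delta)$ edges and alphabets of size $2^{\poly(1/\delta)}$, in time polynomial in these quantities. The value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.
\end{theorem}

For $h:A\times\Sigma\to[0,\infty)$, define
\[
(Gh)(b,\beta)=\E_{(a,b,\pi)\,|\,b}\sum_{\alpha\in\pi^{-1}(\beta)}h(a,\alpha),\qquad(Th)(a)=\sum_\alpha h(a,\alpha).
\]
Norms and inner products of such functions average over vertices and sum over labels. As in~\cite{DS}, let $\lambda(G)$ be the least number such that $\|Gh\|\le\lambda(G)\|Th\|$ for all $h\ge0$. We have $\lambda(G)\le1$, because $\sum_\beta(Gh)(b,\beta)$ is the average of $Th$ over the neighbours of $b$.

\begin{lemma}[From $G$ to $H$]\label{lem:fortify}
Let $G$ be the game of Theorem~\ref{thm:mr} and let $t\ge1$. We can construct a biregular game $H$ in time $(m2^{\poly(1/\delta)})^{O(t)}$, with $|H|$ bounded by the same quantity. If $G$ has value $1$, so does $H$. If $G$ has value at most $\delta$, then $\lambda(H)\le(2\sqrt\delta)^t$.
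\end{lemma}

\begin{proof}
Take a $D$-regular multigraph on $A$ whose random walk has norm at most $\sqrt\delta$ on functions of mean zero. A power of an explicit expander (see~\cite[Section~2]{Din}) achieves $D=\poly(1/\delta)$. Write $w_1,\dots,w_D$ for the neighbours of $w$. Define a game $G'$ on the same vertices, with left alphabet $\Sigma^D$. For each $w\in A$, each $i\in[D]$ and each edge $(w_i,b,\pi)$ of $G$, it has an edge from $w$ to $b$ with the map $\vec\alpha\mapsto\pi(\alpha_i)$. If $G$ has value $1$, so does $G'$.

Suppose that $G$ has value at most $\delta$. For $h\ge0$ we have $G'h=G\bar h$, where
\[
\bar h(a,\alpha)=\E_{(w,i):\,w_i=a}\sum_{\vec\alpha:\,\alpha_i=\alpha}h(w,\vec\alpha).
\]
The function $T\bar h$ results from applying the random walk to $Th$. Hence $T\bar h=\mu+r$, with a constant $0\le\mu\le\|Th\|$ and $\|r\|\le\sqrt\delta\|Th\|$. Write $\bar h(a,\alpha)=(T\bar h)(a)p(a,\alpha)$, where each $p(a,\cdot)$ is a probability distribution. Drawing the left labels from $p$ shows that $\|Gp\|^2\le\E_b\max_\beta(Gp)(b,\beta)\le\delta$. Since $0\le\bar h\le\mu p+|r|p$ and $\lambda(G)\le1$,
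\[
\|G'h\|\le\mu\|Gp\|+\|r\|\le2\sqrt\delta\,\|Th\|.
\]

Let $H=G'^{\otimes t}$ be the product game, whose vertices, labels and edges are $t$-tuples. Applying the definition of $\lambda$ in one coordinate at a time gives, for any two games and $h\ge0$,
\[
\|(G_1\otimes G_2)h\|\le\lambda(G_1)\|(T\otimes G_2)h\|\le\lambda(G_1)\lambda(G_2)\|(T\otimes T)h\|.
\]
Therefore $\lambda(H)\le\lambda(G')^t$.
\end{proof}

\begin{lemma}[From $H$ to $\Phi$]\label{lem:game}
Given a biregular game $H$, we can construct in time $\poly(|H|)$ a unital quantum-classical channel $\Phi$ and a number $\xi>0$ such that $\etr(\Phi)\le\xi\sqrt{\lambda(H)}$, and $\etr(\Phi)\ge\xi/2$ if $H$ has value $1$.
\end{lemma}

\begin{proof}
Embed $\Sigma$ in $\mathbb F_2^r$ with $2^r\le2|\Sigma|$, and let $\chi$ range over the characters of this group. On $\C^{A\times\Sigma}\oplus\C^{B\times\Sigma'}$, define for each edge $e=(a,b,\pi)$
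\[
W_{e,\chi}=\frac1{|\Sigma|}\sum_{\alpha\in\Sigma}\chi(\alpha)\ket{a,\alpha}\bra{b,\pi(\alpha)},\qquad M_{e,\chi,\pm}=\frac{I\pm(W_{e,\chi}+W_{e,\chi}^*)}{2^{r+1}|E|}.
\]
We have $\|W_{e,\chi}+W_{e,\chi}^*\|_\infty=\|W_{e,\chi}\|_\infty\le1$, so this is a POVM. Its channel $\Phi_0$ satisfies
\[
\tfrac12\|\Phi_0(\rho)-\Phi_0(\sigma)\|_1=\E_{e,\chi}\bigl|\re\tr\bigl(W_{e,\chi}(\rho-\sigma)\bigr)\bigr|.
\]
Consider unit vectors $u$ and $v$ in the first and second summand. The inputs $(u\pm v)/\sqrt2$ give the value $\E|\re\langle u,W_{e,\chi}v\rangle|$. Conversely, any unit vector $w$ has the form $xu+x'v$ with $|xx'|\le1/2$, and then $|\langle w,W_{e,\chi}w\rangle|\le\frac12|\langle u,W_{e,\chi}v\rangle|$. Absorbing a phase is not needed for the bounds that follow:
\begin{equation}\label{eq:bilinear}
\max_{u,v}\E_{e,\chi}|\re\langle u,W_{e,\chi}v\rangle|\le\etr(\Phi_0)\le\max_{u,v}\E_{e,\chi}|\langle u,W_{e,\chi}v\rangle|.
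\end{equation}
Let $\xi=1/(|\Sigma|\sqrt{|A||B|})$. If a labelling satisfies all edges, take for $u$ and $v$ the uniform superpositions of the labelled vertices. Then $\langle u,W_{e,\chi}v\rangle=\pm\xi$ for all $e,\chi$, so $\etr(\Phi_0)\ge\xi$.

For the upper bound, write the coordinates of $u$ and $v$ as $u(a,\alpha)/\sqrt{|A|}$ and $v(b,\beta)/\sqrt{|B|}$. Set
\[
f(a)=\|u(a,\cdot)\|,\quad g(b)=\|v(b,\cdot)\|,\quad h(a,\alpha)=\frac{|u(a,\alpha)|^2}{f(a)},\quad h'(b,\beta)=\frac{|v(b,\beta)|^2}{g(b)},
\]
with $0/0=0$. Then $\|Th\|=\|f\|=1$ and $\|h'\|\le\|g\|=1$. Orthogonality of the characters and Cauchy--Schwarz give
\begin{align*}
\xi^{-1}\E_{e,\chi}|\langle u,W_{e,\chi}v\rangle|&\le\E_e\Bigl(f(a)g(b)\sum_\alpha h(a,\alpha)h'(b,\pi(\alpha))\Bigr)^{1/2}\\
&\le\bigl(\E_ef(a)g(b)\bigr)^{1/2}\langle Hh,h'\rangle^{1/2}\le\sqrt{\lambda(H)}.
\end{align*}
All POVM elements have the same trace, so Lemma~\ref{lem:unital} gives a unital channel of polynomial dimension, at the cost of a factor at most $2$.
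\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
By Lemmas~\ref{lem:fortify} and~\ref{lem:game}, an approximation within any factor larger than $2(2\sqrt\delta)^{t/2}$ decides the formula.

For the first item, take $\delta=(\log m)^{-a}$, with a constant $a>0$ so small that $2^{\poly(1/\delta)}\le m$ for large $m$. Take a constant $t>4C/a$. The reduction runs in polynomial time, $\log n=O(\log m)$, and $2(2\sqrt\delta)^{t/2}=O((\log m)^{-at/4})=o((\log n)^{-C})$.

For the second item, take $\delta=1/16$ and $t=\lceil(\log m)^{1/\eps}\rceil$. The reduction runs in quasi-polynomial time and $\log n=O(t^{1+\eps})$. Thus $(\log n)^{1-\eps}=o(t)$, while the factor above is $2^{1-t/2}$.
\end{proof}

\section{\NP-hardness of the complete case with a constant gap}\label{sec:complete}

The channel for Theorem~\ref{thm:complete} applies one of three tests to an input in $\C^N\otimes\C^2$. The first forces the second codeword to be the spin flip of the first. The second forces the first codeword to be a sign vector tensored with a qubit. The third forces this sign vector to lie in the image of $\Pi$.

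We write $u\in\C^N\otimes\C^2$ as a list of vectors $u_i\in\C^2$. The \emph{spin flip} is the antiunitary map $\Theta a=\Omega\bar a$ on $\C^2$, where $\Omega=\bigl(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr)$. It satisfies $\langle a,\Theta a\rangle=0$. We apply it to $u$ block by block. With $X,Y,Z$ the Pauli matrices, let $(Q_0,Q_1,Q_2,Q_3)=(I,iX,iY,iZ)$. These matrices commute with $\Theta$, and for $g\in\mathbb R^4$ the matrix $\sum_\mu g_\mu Q_\mu$ is $\|g\|$ times a unitary. For every $2\times2$ matrix $C$,
\begin{equation}\label{eq:twirl}
\sum_\mu Q_\mu CQ_\mu^*=2\tr(C)I.
\end{equation}

For a channel of the form $\Lambda(\rho)=\sum_\alpha\proj\alpha\otimes L_\alpha\rho L_\alpha^*$ and unit vectors $u,v$, the root fidelity of the two outputs is $F_\Lambda(u,v)=\sum_\alpha|\langle L_\alpha u,L_\alpha v\rangle|$. The Fuchs--van de Graaf inequality~\cite{FvdG} and Cauchy--Schwarz give, respectively,
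\begin{equation}\label{eq:fvdg}
\tfrac12\|\Lambda(uu^*)-\Lambda(vv^*)\|_1\le\sqrt{1-F_\Lambda(u,v)^2},\qquad|F_\Lambda(u,v)-F_\Lambda(u,v')|\le\|v-v'\|.
\end{equation}

Let $\cG$ be an $8$-wise independent multiset of vectors in $\{\pm1\}^{4N}$. One of size $\poly(N)$ can be constructed in polynomial time~\cite{ABI}. Our first test is
\[
\Lambda_1(\rho)=\frac1{|\cG|}\sum_{g\in\cG}\proj g\otimes K_g\rho K_g^*,\qquad K_g=\frac12\sum_{i=1}^N\sum_{\mu=0}^3g_{i\mu}\bra i\otimes Q_\mu.
\]
We have $\E_gK_g^*K_g=I$ and $K_gK_g^*=NI$. So $\Lambda_1$ is a channel, and it sends the maximally mixed state to the maximally mixed state.

\begin{lemma}[The spin flip test]\label{lem:flip}
For every unit vector $u$, we have $F_{\Lambda_1}(u,\Theta u)=0$. If $u,v$ are orthogonal unit vectors and $\omega=\langle\Theta u,v\rangle$, then
\[
F_{\Lambda_1}(u,v)\ge\tfrac1{18}\sqrt{1-|\omega|^2}.
\]
\end{lemma}

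\begin{proof}
The first claim holds because $K_g\Theta=\Theta K_g$. For the second, let $U$ and $W$ be the $2\times4N$ matrices with columns $Q_\mu u_i$ and $Q_\mu v_i$, and let $B=U^*W$. By~\eqref{eq:twirl}, $UU^*=WW^*=2I$, so $\|B\|_2^2=8$. The columns of $\Omega\bar U$ are $Q_\mu\Theta u_i$. Hence~\eqref{eq:twirl} also gives $W(\Omega\bar U)^*=2\omega I$, that is, $WU^T=2\omega\Omega$. It follows that
\[
\tr(B^*B^T)=\tr\bigl(UW^T\,\overline{UW^T}\bigr)=-8|\omega|^2.
\]
The matrix $S=B+B^T$ therefore has $\|S\|_2^2=16(1-|\omega|^2)$.

Next we bound the diagonal of $S$. Its entries are $2z_i$, each repeated four times, where $z_i=\langle u_i,v_i\rangle$. Put $v'=v-\omega\Theta u$, so that $\|v'\|^2=1-|\omega|^2$ and $z_i=\langle u_i,v_i'\rangle$. Then $\sum_i|z_i|\le\|v'\|$. Since $\sum_iz_i=0$, each $|z_i|$ is at most $\|v'\|/2$. Thus $\sum_a|S_{aa}|^2=16\sum_i|z_i|^2\le8(1-|\omega|^2)$.

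As $\tr B=4\langle u,v\rangle=0$, the function $f(g)=\langle K_gu,K_gv\rangle$ equals $\frac14\sum_{a<b}S_{ab}g_ag_b$. Hence
\[
\E|f|^2=\frac1{32}\Bigl(\|S\|_2^2-\sum_a|S_{aa}|^2\Bigr)\ge\frac{1-|\omega|^2}4.
\]
Bonami's inequality~\cite[Chapter~9]{OD} states that a real polynomial of degree two in uniform signs has $L_4$ norm at most three times its $L_2$ norm. It only involves moments of order at most $8$, so it holds on $\cG$. Applying it to the real and imaginary parts gives $\|f\|_{L_4}^2\le9\|f\|_{L_2}^2$. By H\"older's inequality, $F_{\Lambda_1}(u,v)=\|f\|_{L_1}\ge\|f\|_{L_2}^3/\|f\|_{L_4}^2\ge\|f\|_{L_2}/9$, the case $f=0$ being trivial.
\end{proof}

For $R\in\{X,Y,Z\}$, put $R_\pm=(I\pm R)/2$. Our second test is
\[
\Lambda_2(\rho)=\frac1{3N}\sum_{i,j\in[N]}\sum_R\proj{i,j,R}\otimes K_{ijR}\,\rho\,K_{ijR}^*,\qquad K_{ijR}=\bra i\otimes R_++\bra j\otimes R_-.
\]
Here $\sum_{i,j}K_{ijR}^*K_{ijR}=NI$ and $K_{ijR}K_{ijR}^*=I$. So $\Lambda_2$ is also a channel that sends the maximally mixed state to the maximally mixed state.

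\begin{lemma}[The sign test]\label{lem:sign}
For every unit vector $u$, there are $y\in\{\pm1\}^N$ and $\psi\in\C^2$ with $\|u-y\otimes\psi\|^2\le6F_{\Lambda_2}(u,\Theta u)$.
\end{lemma}

\begin{proof}
Using $\langle a,\Theta a\rangle=0$, we have
\[
F_{\Lambda_2}(u,\Theta u)=\frac1{6N}\sum_{i,j,R}|\langle u_i,R\Theta u_i\rangle-\langle u_j,R\Theta u_j\rangle|.
\]
For $a=(\alpha,\beta)$, the three numbers $\langle a,R\Theta a\rangle$ are $\bar\alpha^2-\bar\beta^2$, $-i(\bar\alpha^2+\bar\beta^2)$ and $-2\bar\alpha\bar\beta$. Hence, for $a,b\in\C^2$,
\[
\sum_R|\langle a,R\Theta a\rangle-\langle b,R\Theta b\rangle|^2=2\|aa^T-bb^T\|_2^2=\|a-b\|^2\|a+b\|^2+|\langle a-b,a+b\rangle|^2.
\]
The sum of the three moduli is thus at least $\min_\pm\|a\pm b\|^2$. Averaging over $j$, we find an index $j$ with $\sum_i\min_\pm\|u_i\pm u_j\|^2\le6F_{\Lambda_2}(u,\Theta u)$. Take $\psi=u_j$, and let $y$ record the optimal signs.
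\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\Pi$ be an instance of Lemma~\ref{lem:base} and let $\Pi^\perp=I-\Pi$. The third test has a qubit as output:
\[
\Lambda_3(\rho)=\tr_{\C^N}\bigl[(\Pi\otimes I)\rho(\Pi\otimes I)\bigr]+\tr\bigl[(\Pi^\perp\otimes I)\rho\bigr]\frac I2.
\]
It too sends the maximally mixed state to the maximally mixed state. Let $D_j$ be the output dimension of $\Lambda_j$. The channel $\Phi$ has output $\C^3\otimes\C^{D_1}\otimes\C^{D_2}\otimes\C^{D_3}$. It draws a uniform $j\in\{1,2,3\}$, records $j$, places the output of $\Lambda_j$ in $\C^{D_j}$, and fills the other two registers with maximally mixed states. The output dimension is a multiple of $2N$. After adding a discarded input register, $\Phi$ is unital.

Suppose that $\Pi y=y$ with $y\in\{\pm1\}^N$, and encode a qubit $\psi$ as $y\otimes\psi/\sqrt N$. Then $K_g$ acts on $\psi$ as a real combination of the $Q_\mu$, and $K_{ijR}$ acts as $(y_iR_++y_jR_-)/\sqrt N$. Both are multiples of unitaries, which the receiver can determine from the recorded outcome and undo. The test $\Lambda_3$ returns $\psi$. So $\Phi$ transmits a qubit perfectly.

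Suppose now that $\Pi$ is a no instance and that $\etr(\Phi)>1-c$. By Lemma~\ref{lem:ruskai}, there are orthogonal unit vectors $u,v\in\C^N\otimes\C^2$ such that
\[
\tfrac12\|\Lambda_j(uu^*)-\Lambda_j(vv^*)\|_1\ge1-3c\qquad(j=1,2,3).
\]
Both outputs of $\Lambda_3$ dominate $pI/2$, where $p$ is the smaller of $\|(\Pi^\perp\otimes I)u\|^2$ and $\|(\Pi^\perp\otimes I)v\|^2$. Hence $p\le3c$. Exchanging $u$ and $v$ if necessary, we have $\|(\Pi^\perp\otimes I)u\|\le\sqrt{3c}$.

By~\eqref{eq:fvdg}, $F_{\Lambda_1}(u,v)$ and $F_{\Lambda_2}(u,v)$ are at most $\sqrt{6c}$. Choose the phase of $v$ so that $\omega=\langle\Theta u,v\rangle\ge0$. Lemma~\ref{lem:flip} gives
\[
\|v-\Theta u\|\le\sqrt{2(1-\omega^2)}\le18\sqrt{12c}.
\]
By~\eqref{eq:fvdg} again, $F_{\Lambda_2}(u,\Theta u)\le66\sqrt c$. Lemma~\ref{lem:sign} now provides $y$ and $\psi$ with $\|u-y\otimes\psi\|\le\xi:=20c^{1/4}$. In a no instance, $\|\Pi^\perp y\|\ge\sqrt{1-\kappa^2}\,\|y\|$. Therefore
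\[
\sqrt{1-\kappa^2}\,(1-\xi)\le\|\Pi^\perp y\otimes\psi\|\le\sqrt{3c}+\xi,
\]
which is false for a sufficiently small constant $c$.
\end{proof}

\subsection{The Maximal Gap under ETH}

For $0\preceq M\preceq I$ on $\C^N\otimes\C^N$, let $\hsep(M)$ be the maximum of $\langle x\otimes y,M(x\otimes y)\rangle$ over unit vectors $x,y$. The following theorem is obtained by applying Lemmas~6 and~7 of~\cite{HM} to the protocol of~\cite{ABDFS}, which has perfect completeness; see~\cite[Section~4]{HM}.

\begin{theorem}[Harrow and Montanaro~\cite{HM}]\label{thm:hm}
Assume ETH and fix $\delta\in(0,1)$. No polynomial-time algorithm, given the matrix $M$, distinguishes $\hsep(M)=1$ from $\hsep(M)\le\delta$.
\end{theorem}

To transfer this to $\etr$, we show that the spin flip test almost erases inputs of low purity.

\begin{lemma}\label{lem:erase}
For every $\tau\succeq0$ on $\C^N\otimes\C^2$, we have $\|\Lambda_1(\tau)-\tr(\tau)I/D_1\|_1\le2\|\tau\|_2$, where $D_1=2|\cG|$.
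\end{lemma}

\begin{proof}
Let $\tau_{ij}$ be the $2\times2$ blocks of $\tau$. For $a=(i,\mu)$ and $b=(j,\nu)$, put $C_{ab}=Q_\mu\tau_{ij}Q_\nu^*$. By~\eqref{eq:twirl},
\[
\Delta_g:=K_g\tau K_g^*-\tr(\tau)\frac I2=\frac14\sum_{a<b}g_ag_b(C_{ab}+C_{ba}).
\]
Hence $\E\|\Delta_g\|_2^2\le\frac18\sum_{a,b}\|C_{ab}\|_2^2=2\|\tau\|_2^2$. The norm in the statement is $\E\|\Delta_g\|_1\le\sqrt2\,\E\|\Delta_g\|_2\le2\|\tau\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
On $\C^N\otimes\C^N\otimes\C^2$, let $\widehat M=M\otimes\proj0+\bar M\otimes\proj1$. Write $\tr_2$ for the partial trace over the second register, and define the channel
\[
\Phi(\rho)=\Lambda_1\bigl(\tr_2(\widehat M\rho\widehat M)\bigr)+\tr\bigl[(I-\widehat M^2)\rho\bigr]\frac I{D_1}.
\]
Its Choi matrix is computed from the entries of $M$ and their conjugates by polynomially many exact arithmetic operations.

If $\hsep(M)=1$, then $M$ fixes a product unit vector $x\otimes y$. So $\widehat M$ fixes $x\otimes y\otimes\ket0$ and $\bar x\otimes\bar y\otimes\ket1$. These inputs reach $\Lambda_1$ as $u=x\otimes\ket0$ and $\Theta u$. By Lemma~\ref{lem:flip} their outputs are orthogonal, and $\etr(\Phi)=1$.

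Suppose that $\hsep(M)\le\delta$, so that also $\hsep(\bar M)\le\delta$. Let $\rho$ be a state and $\tau=\tr_2(\widehat M\rho\widehat M)$. For a unit vector $w=w_0\otimes\ket0+w_1\otimes\ket1$ on the first and third registers,
\[
\langle w,\tau w\rangle\le\|\widehat M(ww^*\otimes I)\widehat M\|_\infty=\max_{\|y\|=1}\bigl(\|M(w_0\otimes y)\|^2+\|\bar M(w_1\otimes y)\|^2\bigr)\le\delta,
\]
where we used $M^2\preceq M$. As $\tr\tau\le1$, we get $\|\tau\|_2\le\sqrt\delta$. By Lemma~\ref{lem:erase}, $\|\Phi(\rho)-I/D_1\|_1\le2\sqrt\delta$ for every $\rho$, and so $\etr(\Phi)\le2\sqrt\delta$. Theorem~\ref{thm:hm} with $\delta=\eps^2/4$ completes the proof.
\end{proof}

\end{document}
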